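# Optimal Asymptotic Complexity of Stochastic Zeroth-Order Optimization of Subanalytic Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much local growth can accelerate stochastic zeroth-order convex optimization (SZCO) of a fixed semi-algebraic or subanalytic objective. The $\epsilon$-sublevel set of such an objective has principal widths of order $\epsilon^{\theta_1},\dots,\epsilon^{\theta_d}$, where $1\ge\theta_1\ge\dots\ge\theta_d\ge0$. Let $k$ be the number of exponents equal to one. Our algorithms know none of these quantities and have the following complexities as $\epsilon\to0$. (i) With one-point evaluation and noise variance $\sigma^2$, $(\sigma^2k^2+o(1))/\epsilon^2$ queries suffice. The leading term is at most $\sigma^2d^2/\epsilon^2$ and contains no condition number or logarithm, although the worst-case complexity is $\Omega(d^{5/2}/\epsilon^2)$. (ii) If $k=0$, then $\epsilon^{-2\theta_1-o(1)}$ queries suffice. (iii) With two-point evaluations, the exponent is $2\max_i\min\{\theta_i,1-\theta_i\}\le1$. We prove that both exponents are optimal, that the constant $k$ cannot be lowered below $k-1$, and that a growth condition alone does not give these exponents.

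## 1 Introduction

We study the problem

$$\min_{x\in\Omega} f(x)\triangleq\mathbb E_\xi[f(x;\xi)],\tag{1}$$

where $f$ is convex and $\Omega\subset\mathbb R^d$ is a compact convex set with nonempty interior. Each round draws a fresh $\xi$. With one-point evaluation (OPE), the algorithm sees $f(x;\xi)$ at one point of its choice. With two-point evaluations (TPE), it sees the values at two points for the same $\xi$.

[Yu *et al.*, 2018] asked whether the growth of $f$ near its solutions can replace smoothness and strong convexity as a source of acceleration. Under a local error bound (LEB) with exponent $\theta$, they obtained complexities of order $\epsilon^{-(4-2\theta)}$ for OPE and $\epsilon^{-(2-2\theta)}$ for TPE. Their main reason for regarding this assumption as generic is that all continuous semi-algebraic and subanalytic objectives satisfy it.

Worst-case theory leaves little room for more. With OPE, $\Omega(d^{5/2}/\epsilon^2)$ queries are necessary at high accuracy [Rajaraman and Han, 2026], even under quadratic growth [Obozov *et al.*, 2026]. However, the hard functions in these bounds change with $\epsilon$. The bounds do not say how fast one algorithm can converge on each fixed objective in the class that motivated the LEB.

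**Our Contributions.** We answer that question in both settings. Table 1 lists the results.

- With OPE, one algorithm has error at most $(\sigma k+o(1))/\sqrt T$ after $T$ queries on every Lipschitz subanalytic convex problem. Here $k\le d$ is the number of sharp directions.
- If $k=0$, the same algorithm is polynomially faster than $T^{-1/2}$. When the solutions are interior, its exponent is optimal even for algorithms that know $f$ up to a translation. So sharp growth, the best case in the LEB analysis, is asymptotically the hardest case for OPE.
- With TPE, every such problem has error at most $T^{-1+o(1)}$, without smoothness or strong convexity. We find the optimal exponent in terms of $\theta_1,\dots,\theta_d$.

The method estimates the mean of the density proportional to $e^{-f/s}$ at temperatures $s=T^{-o(1)}$, where estimation is cheap. It then extrapolates this path to temperatures far below the noise level. Near the extrapolated path, $f$ is close to a cone whose shape can be learned at negligible cost. Only the $k$ coordinates of its apex remain to be estimated.

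**Related Work.** For OPE, $\widetilde O(\mathrm{poly}(d)/\epsilon^2)$ queries suffice for all convex functions [Agarwal *et al.*, 2013; Fokkema *et al.*, 2024]. The best bound we know is $\widetilde O(d^{2+1/\sqrt2}/\epsilon^2)$, due to [Obozov *et al.*, 2026]. They obtain $\widetilde O(d^{5/2}/\epsilon^2)$ for maxima of polynomially many affine functions, and they also learn geometry at a coarse level before working at a fine one. The exponent $2$ is minimax under growth conditions [Shamir, 2013; Ramdas and Singh, 2012]. Smaller exponents are known under strong convexity with higher-order smoothness [Polyak and Tsybakov, 1990; Loginov *et al.*, 2026].

With stochastic gradients, the minimax exponent under the LEB is $2-2\theta$ [Ramdas and Singh, 2012; Xu *et al.*, 2017]. [Zhu *et al.*, 2016] study local minimax rates. [Hinder and Jiang, 2026] take the fixed-problem view used here and obtain $o(T^{-1/2})$ for general convex problems.

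Several of our tools are classical. Annealing was applied to convex optimization by [Kalai and Vempala, 2006; Belloni *et al.*, 2015]. Extrapolation of barrier and regularization paths appears in [Fiacco and McCormick, 1968; Bach, 2021]. We use the series estimator of an exponential from [Bhanot and Kennedy, 1985], an optimal design in the sense of [Kiefer and Wolfowitz, 1960], and the shrinking-radius argument of [Juditsky and Nesterov, 2014]. Our sharp subspace is related to the $\mathcal{VU}$-decomposition of [Lemaréchal *et al.*, 2000].

Table 1: Query complexities for small $\epsilon$, with $\kappa=\max_i\min\{\theta_i,1-\theta_i\}$. Uniform bounds hold over a class. Pointwise bounds hold for each fixed $f$ as $\epsilon\to0$.

| setting | reference | assumption | complexity | type |
|---|---|---|---|---|
| OPE | [Yu *et al.*, 2018] | LEB | $\widetilde O(d^2\epsilon^{-(4-2\theta)})$ | uniform |
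| OPE | [Obozov *et al.*, 2026] | convex | $\widetilde O(d^{2+1/\sqrt2}\epsilon^{-2})$ | uniform |
| OPE | Theorem 1 | subanalytic | $(\sigma^2k^2+o(1))\epsilon^{-2}$ | pointwise |
| OPE | Theorem 1 | subanalytic | $\epsilon^{-2\theta_1-o(1)}$ | pointwise |
| TPE | [Yu *et al.*, 2018] | LEB | $\widetilde O(\mathrm{poly}(d)\,\epsilon^{-(2-2\theta)})$ | uniform |
| TPE | Theorem 2 | subanalytic | $\epsilon^{-2\kappa-o(1)}$ | pointwise |

## 2 Notations and Preliminaries

Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, and $\Pi_\Omega$ is the projection onto $\Omega$. Let $f_*$ be the optimal value, $\Omega_*$ the solution set, and $\Omega_s=\{x\in\Omega:f(x)\le f_*+s\}$. An algorithm that outputs $\hat x_T$ after $T$ rounds has error $\mathcal E_T(f)=\mathbb Ef(\hat x_T)-f_*$.

Constants $c,C>0$ may change from line to line. They may depend on the problem, but not on $T$ or $s$. A quantity is *negligible* if it is $O(T^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

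**Assumption 1.** *On $\Omega$, $f$ is convex and $G$-Lipschitz, and $|f|\le B$. The noise $f(x;\xi)-f(x)$ is $B$-sub-Gaussian with variance at most $\sigma^2$. For TPE, each $f(\cdot;\xi)$ is also convex and $G$-Lipschitz on a fixed neighborhood of $\Omega$, where queries are allowed.*

**Assumption 2.** *The graph of $f$ over $\Omega$ is a subanalytic subset of $\mathbb R^{d+1}$.*

Assumption 2 covers semi-algebraic problems. It also covers objectives built from real-analytic functions by finite sums, products, maxima and norms on a semi-algebraic domain. Both assumptions are in force except in R-IV of Theorem 3. The algorithms know only $\Omega$, $G$, $B$ and $T$.

### 2.1 Tools from Earlier Work

Compact subanalytic sets are globally subanalytic. That class is closed under first-order definitions, including minimization and maximization [van den Dries and Miller, 1996]. We use four known facts.

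**(F1)** [van den Dries and Miller, 1996]. For small $t>0$, a globally subanalytic function of $t$ equals a convergent series $\sum_{n\ge n_0}a_nt^{n/p}$, for some integers $n_0$ and $p\ge1$.

**(F2)** [Comte *et al.*, 2000; Cluckers and Miller, 2011]. Let $\phi(t,x)$ be globally subanalytic and integrable in $x$. Then $\int\phi(t,x)\,dx$ is a finite sum of finite products of globally subanalytic functions of $t$ and logarithms of positive such functions.

**(F3)** [John, 1948]. Suppose the smallest ellipsoid containing a convex body in $\mathbb R^k$ is $\mathbb B(z,1)$. Then the body contains $\mathbb B(z,1/k)$. Moreover, there are at most $k(k+3)/2$ unit vectors $v_i$ with $z+v_i$ in the body, and weights $\alpha_i>0$, such that

$$\textstyle\sum_i\alpha_i=1,\qquad\sum_i\alpha_iv_i=0,\qquad\sum_i\alpha_iv_iv_i^\top=I_k/k.$$

**(F4)** [Agarwal *et al.*, 2010; Yu *et al.*, 2018, Section 6.3]. Run $n$ rounds of projected two-point descent on $\Omega\cap\mathbb B(x,D)$ from $x\in\Omega$, with step $D/(dG\sqrt n)$ and smoothing radius $D/\sqrt n$. For $\delta\le1/2$, with probability at least $1-\delta$, the averaged iterate has value at most $\min_{\Omega\cap\mathbb B(x,D)}f+CdGD\sqrt{\log(1/\delta)/n}$.

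### 2.2 Growth Exponents

The LEB with exponent $\theta$ states that $\mathrm{dist}(x,\Omega_*)\le C(f(x)-f_*)^\theta$ on $\Omega$. By (F1), it holds for some $\theta>0$. We refine it direction by direction.

For $v\ne0$, the width $\max_{x,y\in\Omega_s}\langle v,x-y\rangle$ lies between $cs\|v\|$ and $C\|v\|$ for small $s$, by convexity. By (F1), it is asymptotic to $c_vs^{\theta(v)}$ with $c_v>0$ and a rational $\theta(v)\in[0,1]$. Widths are subadditive in $v$, so the sets $\{0\}\cup\{v:\theta(v)\ge a\}$ form a chain of subspaces. Choose an orthonormal basis $e_1,\dots,e_d$ such that each of these subspaces is spanned by an initial segment.

**Definition 1.** *The growth exponents are $\theta_i=\theta(e_i)$. We write*

$$\Theta=\mathrm{diag}(\theta_1,\dots,\theta_d),\qquad k=\#\{i:\theta_i=1\},\qquad\kappa=\max_i\min\{\theta_i,1-\theta_i\}.$$

*The sharp subspace is $V=\mathrm{span}(e_1,\dots,e_k)$.*

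Under an LEB with exponent $\theta$, each $\theta_i$ is zero or at least $\theta$. Hence $\kappa\le\min\{1/2,1-\theta\}$.

**Example 1:** For a polyhedral problem, $k$ is the codimension of $\Omega_*$.

**Example 2:** If $f$ has a Lipschitz gradient and an interior minimizer, then $\theta_1\le1/2$. This applies to least squares and Huber regression, whatever the rank of the data.

**Example 3:** The function $|x_1|+x_2^4+x_3^6$ has exponents $(1,1/4,1/6)$. The LEB bounds are $\epsilon^{-11/3}$ for OPE and $\epsilon^{-5/3}$ for TPE. Ours are $(\sigma^2+o(1))\epsilon^{-2}$ and $\epsilon^{-1/2-o(1)}$.

For the analysis only, we use the coordinates $e_i$ and normalize so that $0\in\Omega_*$ and $f_*=0$.

### 2.3 The Annealing Path

Let $m(s)$ and $\Sigma(s)$ be the mean and covariance of the density proportional to $e^{-f/s}$ on $\Omega$. The following lemmas are proved in the appendix. The first shows that $m(s)$ lies well inside a sublevel set.

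**Lemma 1.** *(i) As $s\to0$, $s^{-\Theta}\Omega_s$ converges in Hausdorff distance to a convex body with nonempty interior. Also $|x_i|\le Cf(x)^{\theta_i}$ on $\Omega$, with $0^0=1$.*

*(ii) For small $s$, $m(s)+s^\Theta\mathbb B(0,c)\subset\Omega_{Cs}$ and $\|s^{-\Theta}m(s)\|\le C$.*

*(iii) For small $s$, $cs^{2\Theta}\preceq\Sigma(s)\preceq Cs^{2\Theta}$.*

Let $\mathsf S$ be the shift $(\mathsf Sy)_j=y_{j+1}$ on sequences in $\mathbb R^d$. Let $\mathcal Y_q$ be the set of sequences with $\prod_{i=1}^q(\mathsf S-\rho_i)y=0$ for some $\rho_1,\dots,\rho_q\in[0,1]$. The difference of two members of $\mathcal Y_q$ lies in $\mathcal Y_{2q}$.

**Lemma 2.** *There are $c,C>0$ such that, for every integer $N\ge C$, some $y\in\mathcal Y_{N^3}$ satisfies $\|m(2^{-j})-y_j\|\le2^{-cNj}$ for all $j\ge N$.*

**Lemma 3.** *If $y\in\mathcal Y_q$ and $\|y_j\|\le\delta$ for $J\le j<J+q$, then $\|y_{J+n}\|\le(2n+1)^q\delta$ for all $n\ge0$.*

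The last lemma shows that $f$ is nearly a cone on a ball around $m(s)$ of radius much larger than $s$.

**Lemma 4.** *Suppose $\Omega_*\subset\mathrm{int}\,\Omega$. Let $F=\partial f(0)\cap V$ and $h(w)=\max_{v\in F}\langle v,w\rangle$. Then $F$ contains a neighborhood of $0$ in $V$. Moreover, there is $\beta>0$ such that, for small $s$ and all $\|w\|\le s^{1-\beta}$,*

$$m(s)+w\in\Omega\qquad\text{and}\qquad|f(m(s)+w)-h(w)|\le Cs.$$

## 3 Our Extrapolation Approach

Both settings begin with the same non-adaptive stage. Set

$$u=\log_2T,\quad\ell=\lceil u^2\rceil,\quad J=\lceil u^{7/8}\rceil,\quad N=\lceil u^{1/4}\rceil,\quad q=N^3,\quad L=2^{u^{15/16}}.$$

Note that $L=T^{o(1)}$. If a step below is undefined, leaves the domain or exceeds the budget, the algorithm returns an arbitrary point of $\Omega$. All choices are made measurably.

**Algorithm 1** Extrapolating the annealing path

1. Draw $\lfloor T/(u\ell(\ell+1)16^J)\rfloor$ independent uniform points of $\Omega$. At each point, form independent averages $Y_0,\dots,Y_\ell$ of $\ell16^J$ evaluations each.
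2. For $J\le j<J+2q$ and $s=2^{-j}$, give each point the weight
$$W=e^{-Y_0/s}\sum_{r=0}^{\ell}\frac1{r!}\prod_{i=1}^r\frac{Y_0-Y_i}{s}.$$
Let $\hat m_j$ and $\hat\Sigma_j$ be the weighted mean and covariance of the points.
3. Choose $\hat y\in\mathcal Y_q$ with $\|\hat y_j-\hat m_j\|\le\sqrt{L/T}$ for $J\le j<J+2q$.
4. Let $\hat\lambda_1\le\dots\le\hat\lambda_d$ be the eigenvalues of $\hat\Sigma_J$. Set $\hat\theta_i=-\log_2\hat\lambda_i/(2J)$, clipped to $[0,1]$.

**Proposition 1.** *Algorithm 1 uses at most $T/u$ evaluations. W.o.p., $|\hat\theta_i-\theta_i|\le C/J$ for all $i$, and*

$$\|\hat y_j-m(2^{-j})\|\le L/\sqrt T\qquad\text{for all }J\le j\le\ell.$$

To select a point of the path, we use the index $j(a)=\lfloor u/(2a+2u^{-1/32})\rfloor$ for $a\in[0,1]$.

For OPE, we first enlarge the domain by the gauge extension used in [Fokkema *et al.*, 2024]. Fix $o\in\mathrm{int}\,\Omega$ and $M=B+G\,\mathrm{diam}\,\Omega+1$. On $\bar\Omega=o+2(\Omega-o)$, define

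$$\omega(x)=\min\Big\{\lambda\ge1:o+\frac{x-o}{\lambda}\in\Omega\Big\},\qquad x^\circ=o+\frac{x-o}{\omega(x)},$$

$$\bar f(x)=\omega(x)f(x^\circ)+M(\omega(x)-1).$$

The function $\lambda f(o+(x-o)/\lambda)+M(\lambda-1)$ is jointly convex on $\{\lambda\ge\omega(x)\}$ and increasing in $\lambda$. Its partial minimum $\bar f$ is therefore convex. It is also Lipschitz and subanalytic, equals $f$ on $\Omega$, and satisfies

$$\bar f(x)\ge f(x^\circ)+\omega(x)-1.\tag{2}$$

By (2), the $s$-sublevel set of $\bar f$ lies between $\Omega_s$ and $\Omega_s+\mathbb B(0,Cs)$. So $\bar f$ has the same exponents and solutions as $f$, and the solutions are interior to $\bar\Omega$. One evaluation of $f$ gives one evaluation of $\bar f$, with the noise multiplied by $\omega(x)\le2$.

**Algorithm 2** The method for OPE (all queries are to $\bar f$)

1. Run Algorithm 1 on $(\bar f,\bar\Omega)$.
2. Let $j_1=\lceil u/4\rceil$ and $s_1=2^{-j_1}$. Take an $L^{-6}$-net of the unit sphere with at most $(3L^6)^d$ points. For each $v$ in the net, estimate
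$$\frac{\bar f(\hat y_{j_1}+L^6s_1v)-\bar f(\hat y_{j_1})}{L^6s_1}$$
using $\lceil\ell/s_1^2\rceil$ evaluations per point.
3. Choose a compact convex set $\hat F\ni0$ of least dimension $\hat k$ whose support function is within $L^{-5}$ of these estimates on the net. If $\hat k=0$, **return** $(\hat y_{j(\hat\theta_1)})^\circ$.
4. Write the smallest ellipsoid containing $\hat F$ within its span as $A\,\mathbb B(z,1)$, where $A\in\mathbb R^{d\times\hat k}$. Take $v_i,\alpha_i$ from (F3) for the body $\{b:Ab\in\hat F\}$.
5. Let $j_2=\lceil\log_2(L\sqrt T)\rceil$, $R=L^3/\sqrt T$ and $X(b)=\hat y_{j_2}+A(A^\top A)^{-1}b$. Let $\bar Y_i$ be the average of $\lceil\alpha_iT(1-3/u)\rceil$ evaluations at $X(Rv_i)$.
6. Set $\hat\tau=Rz-\hat k\sum_i\alpha_i\bar Y_iv_i$ and **return** $X(\hat\tau)^\circ$.

**Theorem 1 (Results for OPE).** *Under Assumptions 1 and 2, Algorithm 2 has the following guarantees as $T\to\infty$.*

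- *R-I: w.o.p., $\mathrm{dist}(\Pi_\Omega\hat y_\ell,\Omega_*)\le T^{-1/2+o(1)}$.*
- *R-II: $\mathcal E_T(f)\le T^{-1/(2\theta_1)+o(1)}$. If $\theta_1=0$, the error is negligible.*
- *R-III:*
$$\mathcal E_T(f)\le\frac{\sigma k+O(1/\log T)}{\sqrt T}.$$

**Remark 1:** The Lipschitz constant, the LEB constant and the shape of $\Omega$ affect only the remainder in R-III. For the smooth problems of Example 2, R-II gives complexity at most $\epsilon^{-1-o(1)}$ without strong convexity.

**Algorithm 3** The method for TPE

1. Run Algorithm 1 on $(f,\Omega)$. Set $\hat\kappa=\max_i\min\{\hat\theta_i,1-\hat\theta_i\}$ and $x^0=\Pi_\Omega\hat y_{j(\hat\kappa)}$.
2. For $i=0,\dots,\ell-1$, obtain $x^{i+1}$ by running (F4) from $x^i$ for $\lfloor T/(2\ell)\rfloor$ rounds with radius $D_i=2^{-i}L/\sqrt T$.
3. **Return** $x^\ell$.

**Theorem 2 (Results for TPE).** *Under Assumptions 1 and 2, Algorithm 3 satisfies $\mathcal E_T(f)\le T^{-1/(2\kappa)+o(1)}$. If $\kappa=0$, the error is negligible. In all cases, $\mathcal E_T(f)\le T^{-1+o(1)}$.*

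**Remark 2:** The complexity exponent $2\kappa$ never exceeds the LEB exponent $2-2\theta$, and it is strictly smaller whenever $\theta<1/2$. The remainders in both theorems depend on $f$. The minimax lower bounds show that they cannot be uniform over the class.

**Convergence Analyses.** Take $T$ large and condition on the event of Proposition 1. Since $f$ is bounded, events of negligible probability contribute a negligible error.

We first record a property of the index. Let $a,\hat a\in[0,1]$ with $|\hat a-a|\le C/J$, and let $s=2^{-j(\hat a)}$. Then $J\le j(\hat a)\le\ell-1$ and

$$a\,j(\hat a)\le\frac u2\cdot\frac{a}{a+u^{-1/32}/2}\le\frac u2-\frac{u^{31/32}}8.$$

Consequently

$$s^a\ge L^2/\sqrt T\qquad\text{and}\qquad s=T^{-1/(2a)+o(1)},\tag{3}$$

where the second statement means that $s$ is negligible if $a=0$.

*Proof of R-I.* By Lemma 1(ii) and the LEB for $\bar f$, the distance from $m(2^{-\ell})$ to $\Omega_*$ is negligible. Apply Proposition 1 and the nonexpansiveness of $\Pi_\Omega$. $\square$

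*Proof of R-III.* We apply Lemma 4 to $\bar f$.

*Step 1: learning the cone.* Line 2 uses $T^{1/2+o(1)}$ evaluations, so the whole algorithm stays within the budget. W.o.p., every average in line 2 is accurate to $s_1$. We have $\|\hat y_{j_1}-m(s_1)\|\le s_1$ and $(L^6+1)s_1\le s_1^{1-\beta}$. By Lemma 4, each estimated quotient is within $CL^{-6}$ of $h(v)$.

Thus $F$ is admissible in line 3, and $\hat k\le k$. The support function $\hat h$ of $\hat F$ is bounded on the net, so $\hat F\subset\mathbb B(0,C)$. It follows that

$$|\hat h(w)-h(w)|\le CL^{-5}\|w\|\qquad\text{for all }w.\tag{4}$$

In particular, $\hat F$ has width at least $c$ in every unit direction of $V$. Hence $\hat k=k$.

If $k=0$, put $j=j(\hat\theta_1)$ and $s=2^{-j}$. Proposition 1 and (3) give $\|s^{-\Theta}(\hat y_j-m(s))\|\le1/L$. By Lemma 1(ii) and (2),

$$f(\hat y_j^\circ)\le Cs=T^{-1/(2\theta_1)+o(1)}.\tag{5}$$

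Since $\theta_1<1$, this proves R-III for $k=0$.

Now let $k\ge1$. The width bound gives $\|A^\top e\|\ge c$ for unit $e\in V$, and (F3) gives $\|A\|\le C$. So all singular values of $A$ lie in $[c,C]$. Also $\|z\|\le1$, because $0\in\hat F$.

*Step 2: reduction to an unknown apex.* Let $g$ be the support function of $\{b:Ab\in\hat F\}$. Then $\hat h(w)=g(A^\top w)$. The function $g$ is nonnegative and $2$-Lipschitz, and

$$\langle z+v_i,b\rangle\le g(b)\le\langle z,b\rangle+\|b\|.\tag{6}$$

Put $\Delta=1/(L\sqrt T)$ and $\tau=A^\top(m(2^{-j_2})-\hat y_{j_2})$, so that $\|\tau\|\le CL/\sqrt T$. Apply Lemma 4 at $s=2^{-j_2}\in[\Delta/2,\Delta]$ and use (4). For all $\|b\|\le R$, the point $X(b)$ lies in $\bar\Omega$ and

$$\bar f(X(b))=f_*+g(b-\tau)+O(\Delta).\tag{7}$$

*Step 3: estimating the apex.* We have $\|Rv_i-\tau\|\le R-\langle v_i,\tau\rangle+\|\tau\|^2/(2R)$ and $\|\tau\|^2/R\le C\Delta$. So the two sides of (6) differ by $O(\Delta)$ at $b=Rv_i-\tau$, and

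$$\bar f(X(Rv_i))=\big(f_*+R-\langle z,\tau\rangle\big)+\langle v_i,Rz-\tau\rangle+O(\Delta).$$

By (F3), the first term cancels in line 6. Therefore

$$\hat\tau=\tau+\zeta+O(\Delta),\qquad\zeta=-k\sum_i\alpha_i\bar\zeta_iv_i,$$

where the $\bar\zeta_i$ are the independent centered errors of the averages $\bar Y_i$.

By (2) and (7), $\omega\le1+CR$ at the queried points. Hence

$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le k^2\sum_i\alpha_i^2\,\frac{\sigma^2(1+CR)^2}{\alpha_iT(1-3/u)}=\frac{\sigma^2k^2}{T}\big(1+O(1/u)\big).$$

Sub-Gaussian concentration gives $\|\zeta\|\le L/\sqrt T$ w.o.p., and then $\|\hat\tau\|\le R$. Combining (2), (7), $g\ge0$ and (6), we get

$$\mathcal E_T(f)\le\mathbb Eg(\zeta)+O(\Delta)\le\mathbb E\langle z,\zeta\rangle+\mathbb E\|\zeta\|+O(\Delta)\le\frac{\sigma k+O(1/u)}{\sqrt T}.\qquad\square$$

*Proof of R-II.* For $k=0$, this is (5). For $k\ge1$, we have $\theta_1=1$ and R-III applies. $\square$

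*Proof of Theorem 2.* Let $s=2^{-j(\hat\kappa)}$ and $\eta=L/\sqrt T$. By (3), $s^\kappa\ge L\eta$. By (F4) with $\delta=e^{-\ell}$, w.o.p. every stage satisfies

$$f(x^{i+1})\le\min_{\Omega\cap\mathbb B(x^i,D_i)}f+\eta D_i.\tag{8}$$

All the $x^i$ lie within $3\eta$ of $m(s)$. Let $\Omega'=\Omega_{Cs}$ be the set in Lemma 1(ii). Consider the point that agrees with $x^i$ in the coordinates with exponent at most $\kappa$, and with $m(s)$ in the others. It belongs to $\Omega'$, because $3\eta\le3s^\kappa/L$. The other coordinates have exponent at least $1-\kappa$, so Lemma 1 gives

$$\mathrm{dist}(x^i,\Omega')\le C\,(f(x^i)+s)^{1-\kappa}.\tag{9}$$

Let $i\le\ell-1$ be the last index with $\mathrm{dist}(x^i,\Omega')\le D_i$. The index $0$ has this property. By (8), $f(x^{i+1})\le Cs+\eta D_i$ and $f(x^\ell)\le Cs+2\eta D_i$.

Suppose that $\eta D_i>s$. Then $i<\ell-1$, because $\eta D_{\ell-1}\le2^{1-\ell}\le s$. The choice of $i$ and (9) give $D_i/2<C(\eta D_i)^{1-\kappa}$. Thus $s^\kappa\le(\eta D_i)^\kappa\le C\eta$, which contradicts $s^\kappa\ge L\eta$. So $f(x^\ell)\le Cs$, and (3) finishes the proof. $\square$

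## 4 Lower Bounds

An algorithm may guess the minimizer of any one function. Following [Le Cam, 1953], we therefore prove lower bounds for almost every translate $f_t=f(\cdot-t)$.

For OPE, we use additive $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. For TPE, we use $f(x;\xi)=f(x)+\xi_0+\sum_i\xi_ix_i$ on a bounded neighborhood of $\Omega$. The $\xi_i$ are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$.

**Theorem 3 (Lower bounds).** *Fix any algorithm. In R-I to R-III, it may know $f$ but not $t$. In R-II to R-IV, $\Omega$ is the unit ball.*

- *R-I (OPE exponent): let $f$ be convex, Lipschitz and subanalytic on a compact convex neighborhood of $\Omega$, with $\Omega_*\subset\mathrm{int}\,\Omega$ and $\theta_1>0$. For almost every small $t$,*
$$\limsup_T\,T^{1/(2\theta_1)}\mathcal E_T(f_t)>0.$$
- *R-II (OPE constant): let $2\le k\le d$ and $f(x)=\|(x_1,\dots,x_k)\|+\sum_{i>k}x_i^2$. For almost every small $t\in\mathbb R^k\times\{0\}$,*
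$$\limsup_T\sqrt T\,\mathcal E_T(f_t)\ge\sigma(k-1).$$
- *R-III (TPE exponent): take rational $\theta_i\in[0,1]$ with $\kappa>0$, and let $f(x)=\sum_{\theta_i>0}|x_i|^{1/\theta_i}$. For almost every small $t$,*
$$\limsup_T\,T^{1/(2\kappa)}\mathcal E_T(f_t)>0.$$
- *R-IV (growth alone): for each $\theta\in(0,1)$, there is a Lipschitz convex $f$ with $f(x)-f_*\asymp\|x-x_*\|^{1/\theta}$ and $\limsup_TT^a\mathcal E_T(f)>0$. Here $a=1/2$ for an OPE algorithm, and $a=1/(2-2\theta)$ for a TPE algorithm.*

**Remark 3:** For $d\ge2$, the best asymptotic OPE constant over all subanalytic convex problems lies between $\sigma(d-1)$ and $\sigma d$. By R-IV, fixing $f$ and letting $T\to\infty$ does not by itself improve the minimax exponents. The improvement uses Assumption 2.

## 5 Conclusions

For subanalytic convex objectives, the growth exponents determine the optimal asymptotic rates of SZCO. With OPE, the complexity exponent is $2\theta_1$, and the coefficient of $\epsilon^{-2}$ is at most $\sigma^2k^2$. With TPE, the exponent is $2\kappa\le1$.

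These results concern query counts as $\epsilon\to0$. The budgets at which our estimates take effect are very large, and we make no claim about running time. For solutions on the boundary, the upper bounds hold but need not be tight, since known constraints count towards $k$. Whether cumulative regret admits a similar improvement remains open.

## 6 Appendix

### 6.1 Proof of Lemma 1

(i) Since $0\in\Omega_s$, the sets $s^{-\Theta}\Omega_s$ are uniformly bounded. This gives the coordinate bound. Their support functions converge pointwise by (F1), so the sets converge to a compact convex set $K\ni0$.

For $\lambda<1$, the inclusion $\Omega_{\lambda s}\subset\Omega_s$ gives $\lambda^\Theta K\subset K$. Hence the span of $K$ and its orthogonal complement are invariant under $\Theta$. If the complement were nonzero, it would contain an eigenvector $v$ of $\Theta$. By the choice of basis, the eigenvalue of $v$ is $\theta(v)$. The width of $K$ in direction $v$ would then be $c_v>0$, a contradiction. So $K$ has nonempty interior.

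(ii) and (iii). Let $\mu_s$ be the law with density $e^{-f/s}/Z(s)$. Then

$$Z(s)=\int_0^\infty e^{-\lambda}\,\mathrm{vol}(\Omega_{\lambda s})\,d\lambda,$$

and $\mu_s$ is a mixture of the uniform laws on the sets $\Omega_{\lambda s}$. Convexity gives $\Omega_{\lambda s}\subset(1+\lambda)\Omega_s$. Thus $\mathrm{vol}(\Omega_s)/e\le Z(s)\le C\,\mathrm{vol}(\Omega_s)$, and the mixing density is at most $e^{1-\lambda}(1+\lambda)^d$. It follows that

$$\mathbb E_{\mu_s}f\le Cs,\qquad\mathbb E_{\mu_s}\|s^{-\Theta}x\|^2\le C.$$

This proves the upper bounds on $m(s)$ and $\Sigma(s)$.

By (i), some fixed ball satisfies $s^\Theta\mathbb B(z,r)\subset\Omega_s$ for small $s$. So $\mu_s=aU+(1-a)\nu$, where $U$ is uniform on $s^\Theta\mathbb B(z,r)$, $\nu$ is a law on $\Omega$, and $a\in(0,1)$ is a constant. Hence $\Sigma(s)\succeq a\,\mathrm{Cov}(U)\succeq cs^{2\Theta}$. Finally, for $\|b\|\le r$,

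$$m(s)+as^\Theta b=a\,s^\Theta(z+b)+(1-a)\,\mathbb E_\nu x.$$

This point lies in $\Omega$, and its value is at most $as+\mathbb E_{\mu_s}f\le Cs$. $\square$

### 6.2 Proof of Lemma 2

The constants in this proof do not depend on $N$. Put $x_0=1$, $a=\mathrm{tr}\,\Theta$ and $M_i(t)=t^{-a}\int_{\Omega_t}x_i\,dx$ for $0\le i\le d$. By (F1) and (F2), there are integers $p,I\ge1$ such that, for small $t$,

$$M_i(t)=\sum_nt^{n/p}P_{i,n}(\log t).$$

Here $P_{i,n}$ is a polynomial of degree at most $I$ with coefficients bounded by $C^{|n|+1}$, and $n$ is bounded below. By Lemma 1(i), each $M_i$ is bounded and $M_0(t)\to\mathrm{vol}\,K>0$. So only $n\ge0$ occurs, each $P_{i,0}$ is constant, and $P_{0,0}>0$.

For all $t>0$ and $N\ge1$,

$$\Big|M_i(t)-\sum_{n<N}t^{n/p}P_{i,n}(\log t)\Big|\le(Ct^{1/p})^N(1+|\log t|)^I.$$

For $t\le t_0$ with $t_0$ small, this follows by summing a geometric tail. For $t>t_0$, it follows by bounding each term separately, using $t^{n/p}\le(t/t_0)^{N/p}$.

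Define

$$H_i(s)=s^{-a}\int_\Omega x_ie^{-f/s}\,dx=\int_0^\infty e^{-\lambda}\lambda^aM_i(\lambda s)\,d\lambda,$$

so that $m_i=H_i/H_0$. We integrate the truncated expansion, using

$$1+|\log\lambda s|\le(1+|\log\lambda|)(1+|\log s|),\qquad\int_0^\infty e^{-\lambda}\lambda^{a+n/p}(1+|\log\lambda|)^I\,d\lambda\le(Cn)^n\quad(n\ge1).$$

With $\delta=CNs^{1/p}(1+|\log s|)^I$, we obtain

$$\Big|H_i(s)-\sum_{n<N}a_{i,n}(s)\Big|\le\delta^N,\qquad|a_{i,n}(s)|\le\delta^n\quad(1\le n<N).$$

Each $a_{i,n}(s)$ is $s^{n/p}$ times a polynomial in $\log s$ of degree at most $I$. Each $a_{i,0}$ is constant, and $a_{0,0}>0$.

To divide the expansions, let $Q_i(z)=\sum_{n<N}a_{i,n}(s)z^n$. For a small constant $c_0$, we have $|Q_0|\ge a_{0,0}/2$ and $|Q_i|\le C$ on the complex disk $|z|\le c_0/\delta$. By Cauchy's estimate, the Taylor coefficients of $Q_i/Q_0$ satisfy $|b_{i,n}(s)|\le C(\delta/c_0)^n$. If $\delta\le c_0/2$, evaluating at $z=1$ gives

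$$\Big|m_i(s)-\sum_{n<N}b_{i,n}(s)\Big|\le C(\delta/c_0)^N.$$

For $s=2^{-j}$ and $j\ge N\ge C$, we have $\delta/c_0\le2^{-j/(2p)}$. The error is then at most $2^{-cNj}$.

For $n<N$, the recursion $a_{0,0}b_{i,n}=a_{i,n}-\sum_{r=1}^na_{0,r}b_{i,n-r}$ shows that $b_{i,n}(2^{-j})$ is $2^{-nj/p}$ times a polynomial in $j$ of degree at most $nI$. It is annihilated by $(\mathsf S-2^{-n/p})^{nI+1}$. The total order $\sum_{n<N}(nI+1)$ is at most $N^3$ for large $N$. The root $1$ is included, so the conclusion does not depend on the choice of origin. $\square$

### 6.3 Proof of Lemma 3

Set $y^{(0)}=y$ and $y^{(i)}=(\mathsf S-\rho_i)y^{(i-1)}$. Then $y^{(q)}=0$, and $\|y^{(i)}_J\|\le2^i\delta$ for $i<q$. Also

$$\|y^{(i-1)}_{j+1}\|\le\|y^{(i-1)}_j\|+\|y^{(i)}_j\|.$$

Iterating gives $\|y_{J+n}\|\le\sum_{i<q}\binom ni2^i\delta\le(2n+1)^q\delta$. $\square$

### 6.4 Proof of Lemma 4

Let $P$ be the orthogonal projection onto $V$. Lemma 1(i) gives $\|Px\|\le Cf(x)$, so $F$ contains a neighborhood of $0$ in $V$.

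The function $\phi(v)=\min\{f(x):x\in\Omega,\ Px=v\}$ is convex and finite near $0$ in $V$. It satisfies $\phi(v)\le C\|v\|$ and $\partial\phi(0)=F$. Its directional derivative at $0$ is therefore $h$, and $\max_{\|v\|\le r}(\phi(v)-h(v))=o(r)$. By (F1), this maximum is $O(r^{1+\gamma})$ for some $\gamma>0$.

Choose $\beta>0$ such that $(1/2-\beta)(1+\gamma)\ge1/2$ and $\beta<(1-\theta_i)/2$ for all $i>k$. Put $\lambda=\sqrt s$, and let $z$ attain $\phi(Pw/\lambda)$. Since $\|Pw/\lambda\|\le s^{1/2-\beta}$ and $h(Pw)=h(w)$,

$$\lambda f(z)\le h(w)+Cs,\qquad|z_i|\le Cs^{(1/2-\beta)\theta_i}.$$

The vector $w'=w-\lambda z$ has $w'_i=0$ for $i\le k$. For $i>k$,

$$s^{-\theta_i}|w'_i|\le s^{1-\beta-\theta_i}+Cs^{(1-\theta_i)/2-\beta\theta_i}\to0.$$

Hence $y=(m(s)+w')/(1-\lambda)$ satisfies $s^{-\Theta}(y-m(s))\to0$, uniformly in $w$. By Lemma 1(ii), $y\in\Omega_{Cs}$.

Now $m(s)+w=\lambda z+(1-\lambda)y$ lies in $\Omega$ and has value at most $h(w)+Cs$. Conversely, $f\ge h$ on $\Omega$ and $\|Pm(s)\|\le Cs$, so the value is at least $h(w)-Cs$. $\square$

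### 6.5 Proof of Proposition 1

Adding a constant to $f$ multiplies all weights at a given temperature by the same factor, so we may take $f_*=0$. For large $T$, we have $2q\le J$. Every temperature used is then at least $4^{-J}$.

Fix such an $s$ and a design point $x$. The variables $\varepsilon_i=(Y_i-f(x))/s$ are i.i.d., centered and $(C/\sqrt\ell)$-sub-Gaussian. For the analysis, clip them to $[-1,1]$. W.o.p. this changes no weight at any point or temperature. The clipped variables have a common mean $b(x)$ that is uniformly negligible.

After clipping, $|W|\le e^3$. By independence,

$$\mathbb E[W\mid x,\varepsilon_0]=e^{-f(x)/s}e^{-\varepsilon_0}\sum_{r=0}^\ell\frac{(\varepsilon_0-b(x))^r}{r!}=e^{-f(x)/s}\big(e^{-b(x)}+O(2^\ell/\ell!)\big).$$

So $W$ estimates $e^{-f(x)/s}$ with negligible bias.

There are at least $2^{-5J}T$ design points. By Hoeffding's inequality, w.o.p. the averages of $W$, $Wx$ and $Wxx^\top$ are within $2^{3J}/\sqrt T$ of their expectations. The normalizer satisfies $Z(s)\ge cs^d\ge c4^{-Jd}$. Therefore

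$$\|\hat m_j-m(2^{-j})\|+\|\hat\Sigma_j-\Sigma(2^{-j})\|\le2^{CJ}/\sqrt T\qquad(J\le j<J+2q).$$

With Lemma 1(iii), this gives $\hat\lambda_i\asymp2^{-2J\theta_i}$ and hence $|\hat\theta_i-\theta_i|\le C/J$.

Let $y\in\mathcal Y_q$ be the sequence from Lemma 2. Since $NJ\ge u^{9/8}$, its distance from $m(2^{-j})$ is negligible, uniformly over $j\ge J$. Since $2^{CJ}=o(\sqrt L)$, it is admissible in line 3.

Thus $\hat y-y\in\mathcal Y_{2q}$ has norm at most $2\sqrt{L/T}$ at $2q$ consecutive indices. By Lemma 3, for $J\le j\le\ell$,

$$\|\hat y_j-y_j\|\le2(2\ell+1)^{2q}\sqrt{L/T}=2^{O(u^{3/4}\log u)}\sqrt{L/T}\le\frac{L}{2\sqrt T}.\qquad\square$$

### 6.6 Proof of Theorem 3

Suppose two objectives differ by at most $\delta$ everywhere. For TPE, suppose also that their difference is $\delta$-Lipschitz. Then the laws of the two transcripts satisfy

$$\mathrm{TV}\le C\delta\sqrt T.\tag{10}$$

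For Gaussian OPE, each answer has Hellinger affinity at least $1-C\delta^2$. For TPE, the difference agrees at the two queried points with an affine function whose coefficients are $O(\delta)$. Changing the objective therefore amounts to shifting $\xi$ by $O(\delta)$. The square root of the density of $\xi$ is Lipschitz with compact support, so the affinity is again at least $1-C\delta^2$. Over $T$ adaptive rounds, the affinity is at least $(1-C\delta^2)^T$, which gives (10).

We will use the following consequence of (10).

**Two-function bound.** If $\delta\le c/\sqrt T$ and the two objectives have disjoint sets of $s$-optimal points, then one of them has error at least $s/4$.

**i) Proof of R-I.** The width of $\Omega_s$ along $e_1$ is at most $Cs^{\theta_1}$. So the two-function bound applies to translates that differ by $ce_1/\sqrt T$, with $s=s_T=c'T^{-1/(2\theta_1)}$.

If the claim fails, there are $T_0$ and a set $\mathcal A$ of positive measure such that $\mathcal E_T(f_t)<s_T/4$ for all $t\in\mathcal A$ and $T\ge T_0$. By Steinhaus' theorem, $\mathcal A-\mathcal A$ contains a neighborhood of $0$. For large $T$, the set $\mathcal A$ therefore contains such a pair of translates, a contradiction.

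**ii) Proof of R-II.** If the claim fails, there are $b<k-1$, $T_0$ and a set $\mathcal A\subset\mathbb R^k$ of positive measure on which $\mathcal E_T(f_t)\le b\sigma/\sqrt T$ for all $T\ge T_0$. Let $t_0$ be a density point of $\mathcal A$. Draw $t=t_0+M\sigma U/\sqrt T$, where $U$ has a smooth compactly supported density whose Fisher information has finite trace $I_0$. For fixed $M$, we have $\Pr(t\in\mathcal A)\to1$.

We adapt the van Trees argument [Gill and Levit, 1995]. Let $\hat t$ be the first $k$ coordinates of the output. Let $\rho$ be the joint density of $t$ and the observations, given the algorithm's random seed. The score $\nabla_t\log\rho$ is the prior score plus $T$ orthogonal martingale increments. Each increment has second moment $\sigma^{-2}$, since $\|\nabla_tf_t(x)\|=1$ for almost every $t$.

The field $(t-\hat t)/\|t-\hat t\|$ has weak divergence $(k-1)/\|t-\hat t\|$. Integration by parts gives

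$$(k-1)\,\mathbb E\frac1{\|t-\hat t\|}\le\mathbb E\|\nabla_t\log\rho\|\le\frac{\sqrt T}{\sigma}\sqrt{1+I_0/M^2}.$$

By the Cauchy–Schwarz inequality,

$$\Pr(t\in\mathcal A)^2\le\mathbb E\frac1{\|t-\hat t\|}\cdot\mathbb E\big[\|t-\hat t\|\mathbf 1_{t\in\mathcal A}\big]\le\frac{b\sqrt{1+I_0/M^2}}{k-1}.$$

For large $M$, the right side is less than one, a contradiction.

**iii) Proof of R-III.** Choose $i$ attaining $\kappa$, and put $p=1/\theta_i>1$. Translating by $be_i$ with small $b>0$ changes the objective by a function whose size and Lipschitz constant are $O(b^{\min\{1,p-1\}})$. The two sets of $cb^p$-optimal points are disjoint. Taking $b^{\min\{1,p-1\}}=c/\sqrt T$ gives the two-function bound with $s_T=c'T^{-1/(2\kappa)}$. We conclude as in R-I.

**iv) Proof of R-IV.** Let $p=1/\theta$. Take a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $\mathbb B(0,1/2)$ and vanishes outside $\mathbb B(0,1)$. For a small fixed vector $v$ with $0<\|v\|\le1/8$, put

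$$\phi_\pm(z)=\|z\|^p+\chi(z)\big(\|z\mp v\|^p-\|z\|^p\big).$$

These functions are convex. Indeed, they equal $\|z\mp v\|^p$ on $\mathbb B(0,1/2)$. On $1/4\le\|z\|\le1$, they are $C^2$-small perturbations of a function with positive definite Hessian. Also $\phi_\pm(z)\asymp\|z\mp v\|^p$.

Start with $f^0(x)=\|x\|^p$, $x^0=0$ and $r_0=1$. Given $f^{n-1}$, choose a small $r_n\le r_{n-1}/16$. Define $f^n$ by replacing $f^{n-1}$ on $\mathbb B(x^{n-1},r_n)$ with

$$r_n^p\,\phi_\pm\big((x-x^{n-1})/r_n\big),$$

and put $x^n=x^{n-1}\pm r_nv$. By induction, $f^n$ is convex and equals $\|x-x^n\|^p$ on $\mathbb B(x^n,r_n/4)$.

The two choices of sign differ by $O(r_n^p)$, and their difference has Lipschitz constant $O(r_n^{p-1})$. Their sets of $cr_n^p$-optimal points are disjoint. Let $T_n=\lfloor cr_n^{-2p}\rfloor$ for OPE, and $T_n=\lfloor cr_n^{-2(p-1)}\rfloor$ for TPE. By the two-function bound, we can choose the sign so that

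$$\mathcal E_{T_n}(f^n)\ge cr_n^p\ge c'T_n^{-a}.$$

By (10), taking $r_{n+1}$ small enough ensures that the limit $f=\lim_nf^n$ keeps half of this bound. The limit is convex and Lipschitz, and its minimizer $x_*=\lim_nx^n$ satisfies $\|x_*-x^n\|\le r_{n+1}/4$. On $\mathbb B(x^{n-1},r_n)\setminus\mathbb B(x^n,r_{n+1})$,

$$f(x)=f^n(x)\asymp\|x-x^n\|^p\asymp\|x-x_*\|^p,$$

with constants independent of $n$. The same estimate holds outside $\mathbb B(x^0,r_1)$. $\square$
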